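# Multiaccuracy of Logistic Regression: Generalization Without Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

On its training set, a logistic regression is unbiased on every group of examples encoded in its features. How many samples does it take for this property, called multiaccuracy, to hold on the population? For accuracy $\varepsilon$ in dimension $d$, uniform convergence gives $O(d/\varepsilon^2)$. Sharper analyses need a correct model, bounded norms, or a regular design.

We prove that $O(d\log(1/\varepsilon)/\varepsilon+\log(K/\varepsilon)/\varepsilon^2)$ samples suffice for $K$ groups under every distribution. For $K\le 2^d$, this is tight up to the $\log(1/\varepsilon)$ factors. More generally, any fixed bounded statistic that is Lipschitz in the predicted probability has train–test gap $\widetilde O(1/\sqrt n+d/n)$, with any convex regularizer or with none. The bound holds even when removing one sample changes almost every prediction. Its analogue for three classes is false.

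## 1 Introduction

Take $n$ independent examples $(X_i,Y_i)$, with features in $\mathbb R^d$ and binary labels, and fit a model $p:\mathbb R^d\to[0,1]$ of the probability that the label is $1$. Anyone who inspects the fit faces the question:

> *If we measure a statistic of $p$ on the data that produced it, how far can it be from its population value?*

We take $p$ to be a logistic regression. That is, $p_\beta(x)=\sigma(\langle\beta,x\rangle)$ with $\sigma(t)=1/(1+e^{-t})$, and $\beta$ minimizes the log loss. For one family of statistics the training value is known in advance, because the optimality conditions make the residuals $Y_i-p_\beta(X_i)$ orthogonal to every linear function of the features.

**Problem 1 (Multiaccuracy of Logistic Regression).** Let $w_1,\dots,w_K$ be linear functions of the features with $|w_k(X)|\le1$ almost surely. A model $p$ is *$\varepsilon$-multiaccurate* if

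$$\max_{k\le K}\big|\mathbb E[w_k(X)(Y-p(X))]\big|\le\varepsilon .$$

How many samples guarantee, for every distribution, that logistic regression is $\varepsilon$-multiaccurate with high probability? In particular, are $d/\varepsilon^2$ needed?

**Context and Applications**

*Bias on Subgroups.* Multiaccuracy was introduced as a fairness requirement [HKRR18, KGZ19]. If the $w_k$ indicate possibly overlapping groups, it says that no group's risk is systematically misjudged. Its connection to the optimality conditions of generalized linear models is developed in [GHK+23]. The simplest way to seek it is to add the group indicators to the features and run the usual fit. Problem 1 asks when that works.

*Optimism of Training Metrics.* Brier scores and calibration curves are often computed without a holdout set. Classical asymptotics suggest that smooth metrics are then optimistic by about $d/n$ [Efr86]. One would like to know whether this remains true with a wrong model, rare categories, or heavy tails.

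**Uniform Convergence, Localization and Stability**

The models $p_\beta$ form a class of pseudo-dimension $d$, so each Lipschitz statistic converges uniformly at rate $\sqrt{d/n}$ [Hau92, LLS01]. To our knowledge, this is the best previous bound for Problem 1 that holds for every distribution.

There are two standard ways to do better. Localization [BBM05] needs the fit to concentrate near a fixed model. Stability [BE02] needs it to change little when a sample is removed. Both can fail in dimension one.

For example, let $(X,Y)=(n^2,0)$ with probability $1/n$, and $(X,Y)=(1,1)$ otherwise. If the sample contains one outlier, the fit predicts about $1/2$ at $x=1$. If it contains none, the prediction tends to $1$. Both events have constant probability.

### 1.1 Our Contributions

We allow a convex regularizer $\Omega$, which may be zero, and write

$$\mathcal L(\beta)=\Omega(\beta)+\sum_{i\le n}\Big(\log\big(1+e^{\langle\beta,X_i\rangle}\big)-Y_i\langle\beta,X_i\rangle\Big),\qquad \operatorname{err}(\beta)=\frac{\mathcal L(\beta)-\inf\mathcal L}{n}.$$

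A minimizer need not exist, so our bounds cover all $\beta$ in terms of the optimization error $\operatorname{err}(\beta)$. Throughout, $n\ge d\ge1$ and $\varepsilon,\delta\in(0,1/2]$. In this section, $C$ and $c$ are positive absolute constants.

**Theorem 1.1 (Multiaccuracy).** *In Problem 1, let $\Omega=0$ and*

$$n\ge C\left(\frac{d\log(1/\varepsilon)}{\varepsilon}+\frac{\log(K/(\varepsilon\delta))}{\varepsilon^2}\right).$$

*For every distribution, with probability at least $1-\delta$, every $p_\beta$ with $\operatorname{err}(\beta)\le\varepsilon^2/32$ is $\varepsilon$-multiaccurate.*

**General Statistics**

Theorem 1.1 follows from a bound on a much larger family of statistics. Let $Z$ denote a whole example. It contains $X$, $Y$, and possibly attributes hidden from the regression.

**Definition 1 (Test).** A *test* is a measurable function $\phi(z,p)\in[-1,1]$ that is $1$-Lipschitz in $p\in[0,1]$. Put $\phi_\beta(z)=\phi(z,p_\beta(x))$, and define

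$$\Delta_\beta(\phi)=\mathbb E\,\phi_\beta(Z)-\frac1n\sum_{i\le n}\phi_\beta(Z_i),\qquad v(\phi)=\sup_\beta\mathbb E\,\phi_\beta(Z)^2 .$$

**Theorem 1.2 (Generalization of a Test).** *For every distribution, regularizer and test, with probability at least $1-\delta$, all $\beta$ satisfy*

$$|\Delta_\beta(\phi)|\le C\left(\sqrt{\frac{v(\phi)\log(n/\delta)}{n}}+\frac{d\log(en/d)+\log(n/\delta)}{n}\right)+4\operatorname{err}(\beta).$$

For instance, $\phi=\frac12\mathbf 1_G(z)(y-p)^2$ measures the Brier score on a group $G$, and it has $v(\phi)\le\Pr[G]$. The group need not be encoded in the features.

We can also treat all Lipschitz functions of the prediction together. Let $\mathcal G$ be the set of $1$-Lipschitz maps $[0,1]\to[-1,1]$.

**Theorem 1.3 (Generalization of the Distribution of Predictions).** *Fix a measurable weight $w(z)\in[-1,1]$, and let $\phi^g(z,p)=w(z)g(p)$. With probability at least $1-\delta$, all $\beta$ satisfy*

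$$\sup_{g\in\mathcal G}|\Delta_\beta(\phi^g)|\le C\left(\sqrt{\frac{\log(n/\delta)}{n}}+\frac{d\log(en/d)}{n}\right)+4\operatorname{err}(\beta).$$

Applying this with the weights $\mathbf 1_G$ and $y\mathbf 1_G$ shows that a group's smooth calibration error [BGHN23], $\sup_{g\in\mathcal G}\mathbb E[\mathbf 1_G(Y-p)g(p)]$, can be estimated on the training set at the same rate.

**Theorem 1.4 (Tightness).** *Let $2\le K\le2^d$ and $n\ge Cd$. There is an instance of Problem 1 on which unregularized logistic regression, with probability at least $c$, has multiaccuracy error at least*

$$c\left(\sqrt{\frac{\log K}{n}}+\frac dn\right).$$

Section 7 also shows that the rate $\sqrt{d/n}$ returns if we drop the Lipschitz condition, or if we pass to constrained softmax regression with three classes. So Theorem 1.2 does not follow from convexity alone.

*Relationship of $d$, $n$, and $K$.* For $d\le\sqrt{n/\log n}$, the dimension no longer affects the worst-case rate, and the training set is as good as a holdout set up to a factor $\sqrt{\log n}$. At $d=\sqrt n$, the error bound improves from $n^{-1/4}$ to $\widetilde O(n^{-1/2})$. The old rate is necessary only when the number of groups is exponential in $d$, up to logarithmic factors in the exponent, or when $n$ is comparable to $d$.

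**Approach**

We follow Rubinstein and Hopkins [RH24] in studying the effect of sample removal on one statistic at a time. Starting from an exact identity for the effect of a removal on a least squares fit, they isolate a first order term that can be analyzed exactly. The remainder is a product of small factors, so crude bounds suffice for it. Where removals make the regression singular, they pass to another description of the fit.

Our analysis of the train–test gap has a similar shape. We view the training set as what remains after most of a very large sample is removed. Our other description of the fit is a *rounded regression*, in which each logistic loss is replaced by a hinge at a random threshold. For hinges, a removal inequality gives a combinatorial constraint that survives every singularity. Averaging out the thresholds turns this constraint into a Bennett-type inequality with an additive cost of $O(d)$. The difference between the rounded and true fits is the higher order term.

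### 1.2 Prior Work and Future Directions

**Prior Work.** Logistic regression is well understood under regular designs [OB21, CLM24]. For Gaussian features and a correct model, [BMWX21] find miscalibration of order $d/n$. In such settings localization is available. Norm-based bounds on gradients [FSS18] avoid explicit dependence on $d$, but scale with the norms of the features and of $\beta$.

Carmon, Livni and Yehudayoff [CLY24] prove a bound of the same shape as ours, $\widetilde O(d/\varepsilon+1/\varepsilon^2)$, for the excess risk of bounded Lipschitz convex problems. Their result concerns the optimized loss, which in our setting need not even be integrable. For the analogous question about group coverage in quantile regression, Duchi [Duc25] obtains $\widetilde O(\sqrt{d/n})$ simultaneously over a $d$-dimensional space of weights.

Purpose-built algorithms achieve multiaccuracy with sample sizes logarithmic in $K$ [HKRR18, KGZ19]. The optimal rates over all algorithms, for stronger notions, are studied in [CLNR26, LNR26]. Our upper and lower bounds concern the standard estimator.

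Several of our ingredients have precedents.

- Claim 4.2(c) is the Szabó–Welzl condition for a unique sink orientation [SW01]. Convex programs are known to induce such orientations [GS06].
- Claim 4.2(a) is a version of Proposition 3.1 of [GCC25].
- Lemma 4.3 is related to the dimension-free compression bounds of Campi and Garatti [CG23], and to Privault's identities for Poisson measures [Pri12]. Its counting argument resembles the fixed-point criterion of [BW16].
- Splitting a piecewise linear fit according to its interpolated samples goes back to Koenker and Bassett [KB78].
- Our rounding reverses convolution smoothing [HPTZ20].
- Claim 3.3 is an offset symmetrization argument in the style of [LRS15].

**Future Directions.**

*Removing the Logarithms.* We do not know whether the factor $\log(en/d)$, or the $\log n$ under the square root, is necessary.

*More Classes.* Our three-class counterexample uses a constraint set. The multiaccuracy of unconstrained softmax regression remains open.

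*More Losses.* Our proofs cover the links of Definition 2. Does a similar bound hold for every convex Lipschitz loss of a scalar prediction?

### 1.3 Organization of this Paper

Section 2 fixes notation. Section 3 introduces the rounded regression and derives Theorems 1.1 and 1.2 from three claims. Sections 4 and 5 prove those claims. Section 6 proves Theorem 1.3, and Section 7 gives the lower bounds.

## 2 Preliminaries

Let $Z_1,\dots,Z_n$ be iid. We allow fractional labels $Y\in[0,1]$. Write $P_nf$ for the sample average of $f$ and $Pf$ for its expectation on a fresh example, with the sample held fixed. Set $D=d\log(en/d)$, so that $D\ge d$. The regularizer $\Omega:\mathbb R^d\to[0,\infty]$ is deterministic, convex, lower semicontinuous and somewhere finite.

We prove the upper bounds for a family of links.

**Definition 2 (Regular Link).** An absolutely continuous distribution function $F$ is *$\kappa$-regular*, for $\kappa\ge1$, if almost everywhere

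$$\frac1\kappa\min\{F,1-F\}\le F'\le1. \tag{1}$$

Such an $F$ has exponential tails and is strictly increasing wherever $0<F<1$. If $U$ is uniform on $(0,1)$, then $\tau=F^{-1}(U)$ has law $F$, and $\tau<t$ exactly when $U<F(t)$. Define

$$A(t)=\mathbb E(t-\tau)_+,\qquad p_\beta(x)=F(\langle\beta,x\rangle),\qquad \mathcal L(\beta)=\Omega(\beta)+\sum_{i\le n}\big(A(\langle\beta,X_i\rangle)-Y_i\langle\beta,X_i\rangle\big).$$

Then $A'=F$. Also $A(t)\ge(t-\mathbb E\tau)_+$, so $\inf\mathcal L$ is finite.

The logistic link is $2$-regular and has $A(t)=\log(1+e^t)$. Huber regression is also covered: take $F$ uniform on $[-\frac12,\frac12]$ and $Y=\frac12$, and append the response as a feature whose coefficient $\Omega$ fixes at $-1$. From now on, $C$ may depend on $\kappa$ and may change between lines.

**Cells.** Let $M=\lceil n/d\rceil^2$. The points $F^{-1}(j/M)$, for $0<j<M$, cut $\mathbb R$ into $M$ intervals, which we take to be closed on the left. Given at most $2n$ feature vectors $x_i$, say that $\beta,\beta'$ lie in the same *cell* if $\langle\beta,x_i\rangle$ and $\langle\beta',x_i\rangle$ lie in the same interval for every $i$. Within a cell, each $p_\beta(x_i)$ varies by at most $1/M$.

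The sets $\{(x,\theta):\langle\beta,x\rangle\ge\theta\}$ have VC dimension $d$. By Sauer's lemma,

$$\#\text{cells}\le(2enM/d)^d\le e^{4D}. \tag{2}$$

## 3 Separating First Order and Higher Order Effects on the Gap

### 3.1 The Rounded Regression

Give each sample an independent uniform variable $U_i$ and a threshold $\tau_i=F^{-1}(U_i)$. For a deterministic $\gamma>0$, let $\Omega_\gamma=\Omega+\gamma\|\cdot\|^2$ and

$$\bar\beta=\arg\min_\beta\ \Omega_\gamma(\beta)+\sum_{i\le n}\Big((\langle\beta,X_i\rangle-\tau_i)_+-Y_i\langle\beta,X_i\rangle\Big). \tag{3}$$

Averaging this objective over the thresholds gives $\mathcal L_\gamma=\mathcal L+\gamma\|\cdot\|^2$. The fit $\bar\beta$ appears only in the analysis. The ridge term makes it unique, and no bound will depend on $\gamma$.

We split the gap as

$$\Delta_\beta(\phi)=\underbrace{\Delta_{\bar\beta}(\phi)}_{\text{first order term}}+\underbrace{(P-P_n)(\phi_\beta-\phi_{\bar\beta})}_{\text{higher order term}}. \tag{4}$$

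### 3.2 Three Claims

**Claim 3.1 (The rounded fit generalizes).** *For every $\gamma>0$ and every test $\phi$, with probability at least $1-\delta$,*

$$|\Delta_{\bar\beta}(\phi)|\le2\sqrt{\frac{v(\phi)\Lambda}{n}}+\frac{2(\Lambda+d)}n,\qquad\text{where }\Lambda=\log\frac{2e\sqrt n}{\delta}.$$

**Claim 3.2 (Rounding barely moves the predictions).** *There is a deterministic $\gamma>0$ such that, with probability at least $1-\delta$, all $\beta$ satisfy*

$$P_n(p_\beta-p_{\bar\beta})^2\le4\operatorname{err}(\beta)+C\,\frac{D+\log(1/\delta)}n .$$

**Claim 3.3 (Nearby fits have nearby gaps).** *For every test $\phi$, with probability at least $1-\delta$, all $\beta,\beta'$ satisfy*

$$|(P-P_n)(\phi_\beta-\phi_{\beta'})|\le P_n(p_\beta-p_{\beta'})^2+C\,\frac{D+\log(1/\delta)}n .$$

### 3.3 Proofs of Theorems 1.1 and 1.2

*Proof of Theorem 1.2.* Apply each claim with failure probability $\delta/3$, take $\beta'=\bar\beta$, and substitute into (4). The resulting inequality does not involve the thresholds, so it holds with probability at least $1-\delta$ over the sample. ∎

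*Proof of Theorem 1.1.* Write $w_k(x)=\langle a_k,x\rangle$ and use the test $\phi^k=w_k(x)(y-p)$. The function $s\mapsto\mathcal L(\beta+sa_k)/n$ has a $1$-Lipschitz derivative, equal to $-P_n\phi^k_\beta$ at $s=0$. A gradient step therefore lowers it by at least $(P_n\phi^k_\beta)^2/2$. Hence

$$|P_n\phi_\beta^k|\le\sqrt{2\operatorname{err}(\beta)}\le\varepsilon/4 .$$

Apply Theorem 1.2 to each $\phi^k$ with failure probability $\delta/K$. For $n$ as in the statement, it gives $|\Delta_\beta(\phi^k)|\le3\varepsilon/4$. ∎

## 4 The First Order Term

### 4.1 The Effect of Removals

For least squares with residuals $R_i$, the analysis in [RH24] begins with the identity

$$\Sigma_S(\beta-\beta_S)=\sum_{i\notin S}R_iX_i ,$$

where $S$ is the retained set and $\Sigma_S$ is its second moment matrix. We cannot invert the analogue of $\Sigma_S$. We instead pair the optimality conditions with the change in the fit, which gives an inequality that stays useful however singular the problem is.

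Consider a pool of $N$ samples with thresholds. Put

$$r_i(\beta)=\langle\beta,X_i\rangle-\tau_i,\qquad h_i(r)=r_+-Y_ir .$$

Up to a constant, the $i$th loss in (3) is $h_i(r_i(\beta))$. Each $h_i$ is convex and is minimized at $0$.

For $S\subseteq[N]$, let $\bar\beta_S$ minimize $\Omega_\gamma+\sum_{i\in S}h_i(r_i(\cdot))$, and write $r_i^S=r_i(\bar\beta_S)$. If $i\notin S$, then $\tau_i$ is independent of $(X_i,\bar\beta_S)$. So almost surely

$$r_i^S\ne0\quad\text{whenever }i\notin S. \tag{5}$$

We assume (5) below. By optimality, there are $\eta_i^S\in\partial h_i(r_i^S)$ with $-\sum_{i\in S}\eta_i^SX_i\in\partial\Omega_\gamma(\bar\beta_S)$. Since $h_i$ is minimized at $0$, we have $\eta_i^Sr_i^S\ge0$.

**Claim 4.1 (Removal Inequality).** *For all $S,S'\subseteq[N]$,*

$$2\gamma\|\bar\beta_S-\bar\beta_{S'}\|^2\le\sum_{i\in S\setminus S'}\eta_i^Sr_i^{S'}+\sum_{i\in S'\setminus S}\eta_i^{S'}r_i^S .$$

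*Proof.* By strong monotonicity of $\partial\Omega_\gamma$, the left side is at most

$$\sum_{i\in S}\eta_i^S(r_i^{S'}-r_i^S)+\sum_{i\in S'}\eta_i^{S'}(r_i^S-r_i^{S'}).$$

An index in $S\cap S'$ contributes $-(\eta_i^S-\eta_i^{S'})(r_i^S-r_i^{S'})$, which is nonpositive by convexity. For the other indices, discard the nonpositive terms $-\eta_i^Sr_i^S$ and $-\eta_i^{S'}r_i^{S'}$. ∎

For any $i\in[N]$, define its *leave-one-out side* by $b_i(S)=\mathbf 1\{r_i^{S\setminus i}>0\}$.

**Claim 4.2.**

*(a) If $i\in S$, then $\eta_i^Sr_i^{S\setminus i}\ge0$. If moreover $\eta_i^S=0$, then $\bar\beta_{S\setminus i}=\bar\beta_S$.*

*(b) If $i\in S$ and $r_i^S\ne0$, then $b_i(S)=\mathbf 1\{r_i^S>0\}$.*

*(c) If $S\ne S'$, then $b_i(S)=b_i(S')$ for some $i$ in their symmetric difference.*

*Proof.* Part (a) is Claim 4.1 with $S'=S\setminus i$.

For (b), if $\eta_i^S=0$ then $r_i^S=r_i^{S\setminus i}$. Otherwise both of these nonzero numbers have the sign of $\eta_i^S$.

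For (c), suppose the sides differ on the whole symmetric difference. For $i\in S\setminus S'$, the numbers $r_i^{S\setminus i}$ and $r_i^{S'}$ have opposite signs, so (a) gives $\eta_i^Sr_i^{S'}\le0$. The same holds with the two sets exchanged. By Claim 4.1, $\bar\beta_S=\bar\beta_{S'}$ and every term on the right vanishes.

Without loss of generality there is some $i\in S\setminus S'$. By (5), $\eta_i^S=0$. Then (a) gives $\bar\beta_{S\setminus i}=\bar\beta_{S'}$, so $b_i(S)=b_i(S')$. This is a contradiction. ∎

### 4.2 From Removals to Fresh Samples

Write $W_i=(Z_i,U_i)$. For a fresh example $W=(Z,U)$, let $b(W)=\mathbf 1\{U<p_{\bar\beta}(X)\}$, where $\bar\beta=\bar\beta_{[n]}$.

**Lemma 4.3.** *Let $m(W,b)$ be positive, bounded and measurable. Let $\bar m$ be the expectation of $m(W,b(W))$ over a fresh $W$. Then*

$$\mathbb E\Big[e^{-n(\bar m-1)}\prod_{i\le n}m\big(W_i,b_i([n])\big)\Big]\le e\sqrt n .$$

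*Proof.* Extend the sample to an infinite iid sequence, and use its first $N>n$ terms as the pool. We first show that, for any numbers $q_i(0),q_i(1)\in[0,1]$,

$$\sum_{S\subseteq[N]}\ \prod_{i\in S}q_i(b_i(S))\prod_{i\notin S}\big(1-q_i(b_i(S))\big)\le1. \tag{6}$$

With the pool fixed, draw independent bits $\zeta_i(0),\zeta_i(1)$ with means $q_i(0),q_i(1)$. Call $S$ *consistent* if $\mathbf 1\{i\in S\}=\zeta_i(b_i(S))$ for all $i$. The summand in (6) is the probability that $S$ is consistent. By Claim 4.2(c), at most one set is consistent, which proves (6).

Now let $\pi=n/N$ and choose

$$q_i(b)=\frac{\pi\,m(W_i,b)}{1+\pi(m(W_i,b)-1)} .$$

Keep only the sets of size $n$ in (6), and take expectations. By exchangeability, all these sets contribute equally. Writing $m_i=m(W_i,b_i([n]))$ and using $1+x\le e^x$, we obtain

$$\binom Nn\pi^n(1-\pi)^{N-n}\ \mathbb E\Big[\exp\Big(-\frac nN\sum_{i\le N}(m_i-1)\Big)\prod_{i\le n}m_i\Big]\le1 .$$

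As $N\to\infty$, the prefactor tends to $e^{-n}n^n/n!$, which is at least $1/(e\sqrt n)$. Given $W_1,\dots,W_n$, the variables $m_i$ with $i>n$ are iid with mean $\bar m$. The strong law of large numbers and Fatou's lemma finish the proof. ∎

### 4.3 Averaging Out the Thresholds

Lemma 4.3 concerns bits, while a test sees the predicted probability. We connect the two by choosing $m$ to have the same average on both sides of every prediction.

**Lemma 4.4.** *For every test $\phi$ and every $|\lambda|<1$,*

$$\mathbb E\exp\Big(\lambda nP_n\phi_{\bar\beta}-nP\big(e^{\lambda\phi_{\bar\beta}}-1\big)\Big)\le e\sqrt n\,(1-|\lambda|)^{-d}.$$

*Proof.* Let $\phi'$ be a jointly measurable version of $\partial\phi/\partial p$ with $|\phi'|\le1$. Define

$$m(z,u,b)=e^{\lambda\phi(z,u)}\big(1+\lambda(u+b-1)\phi'(z,u)\big).$$

This function is bounded, and

$$m(z,u,b)\ge(1-|\lambda|)\,e^{\lambda\phi(z,u)}>0. \tag{7}$$

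For almost every $u$, $m(z,u,1)$ is the derivative of $ue^{\lambda\phi(z,u)}$, and $m(z,u,0)$ is the derivative of $(u-1)e^{\lambda\phi(z,u)}$. So for every $p\in[0,1]$,

$$\int_0^pm(z,u,1)\,du=p\,e^{\lambda\phi(z,p)},\qquad\int_p^1m(z,u,0)\,du=(1-p)\,e^{\lambda\phi(z,p)}. \tag{8}$$

Adding these identities gives $\bar m=Pe^{\lambda\phi_{\bar\beta}}$.

*Pinned samples.* Condition on $Z_1,\dots,Z_n$. Call $i$ *pinned* if $r_i(\bar\beta)=0$. If $d+1$ given samples are all pinned, their thresholds lie in a fixed proper subspace of $\mathbb R^{d+1}$. This has probability zero, so almost surely at most $d$ samples are pinned.

*The other thresholds are free.* Fix $H\subseteq[n]$ with $|H|\le d$, and fix $b\in\{0,1\}^{[n]\setminus H}$. Let $E_{H,b}$ be the event that $H$ is the pinned set and that $\mathbf 1\{r_i(\bar\beta)>0\}=b_i$ for all $i\notin H$. Let $\beta^{H,b}$ be the unique minimizer of

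$$\Omega_\gamma(\beta)+\sum_{i\in H}h_i(r_i(\beta))+\sum_{i\notin H}(b_i-Y_i)\langle\beta,X_i\rangle. \tag{9}$$

It depends on the thresholds only through $U_H=(U_i)_{i\in H}$. Put $p_i=p_{\beta^{H,b}}(X_i)$.

Consider any point at which the residuals outside $H$ are nonzero and have sides $b$. Near that point, the objectives (3) and (9) differ by a constant. Both are convex, so the point minimizes one exactly when it minimizes the other. Consequently $E_{H,b}$ holds if and only if:

1. $r_i(\beta^{H,b})=0$ for all $i\in H$. This is a condition on $U_H$ alone.
2. For each $i\notin H$, the variable $U_i$ lies in $(0,p_i)$ if $b_i=1$, and in $(p_i,1)$ if $b_i=0$.

On this event, $\bar\beta=\beta^{H,b}$.

*Integration.* On $E_{H,b}$, a pinned sample has $U_i=p_i$. By (7), its factor in Lemma 4.3 is at least $(1-|\lambda|)e^{\lambda\phi(Z_i,p_i)}$. By Claim 4.2(b), the factor of an unpinned sample is $m(Z_i,U_i,b_i)$.

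Given $U_H$, the event is a product of intervals on which $\bar m$ is constant. Integrating the other $U_i$ with (8) gives

$$\mathbb E\Big[\mathbf 1_{E_{H,b}}\,e^{-n(\bar m-1)}\prod_{i\le n}m\big(W_i,b_i([n])\big)\Big]\ \ge\ (1-|\lambda|)^d\ \mathbb E\Big[\mathbf 1_{E_{H,b}}\,e^{-n(\bar m-1)}\,e^{\lambda nP_n\phi_{\bar\beta}}\Big].$$

Sum over $(H,b)$, average over the $Z_i$, and apply Lemma 4.3. ∎

### 4.4 Proof of Claim 3.1

Write $v=v(\phi)$. We use $e^x-1\le x+x^2$ for $|x|\le1$, and $-\log(1-\lambda)\le2\lambda$ for $0<\lambda\le1/2$. Apply Lemma 4.4 at $\lambda$ and at $-\lambda$, followed by Markov's inequality. With probability at least $1-\delta$,

$$|\Delta_{\bar\beta}(\phi)|\le\lambda v+\frac{\Lambda}{\lambda n}+\frac{2d}n .$$

Taking $\lambda=\min\{1/2,\sqrt{\Lambda/(nv)}\}$ proves the claim. ∎

## 5 The Higher Order Term

Here a union bound over the cells is enough, because its cost $D$ enters additively.

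### 5.1 Curvature Dominates the Rounding Noise

For $\tau\sim F$, define the rounding noise and the Jensen gap by

$$\xi(t)=(t-\tau)_+-A(t),\qquad J(t,t')=\frac{A(t)+A(t')}2-A\Big(\frac{t+t'}2\Big).$$

**Lemma 5.1.** *For all $t,t'\in\mathbb R$,*

$$J(t,t')\ge\frac{(F(t)-F(t'))^2}8\qquad\text{and}\qquad\mathbb E\exp\Big(\frac{\xi(t)-\xi(t')-J(t,t')}{8\kappa}\Big)\le1 .$$

*Proof.* Let $I$ be the interval between $t$ and $t'$. Evaluating the Jensen gap of a single hinge gives

$$J(t,t')=\tfrac12\,\mathbb E\operatorname{dist}(\tau,I^c). \tag{10}$$

Since $F'\le1$, we have $\Pr[\operatorname{dist}(\tau,I^c)>u]\ge(|F(t)-F(t')|-2u)_+$. Integrating over $u\ge0$ proves the first inequality.

For the second, let $\mu$ be the median of $F$ and let $\lambda=1/(8\kappa)$. Put $g(s)=(t-s)_+-(t'-s)_+$ and $V=g(\tau)-g(\mu)$. Then $\xi(t)-\xi(t')=V-\mathbb EV$, and $|V|$ is the length of the part of $I$ between $\mu$ and $\tau$. Also

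$$\log\mathbb Ee^{\lambda(V-\mathbb EV)}\le\mathbb E\big[e^{\lambda|V|}-1-\lambda|V|\big].$$

If $I\cap[\mu,\infty)$ is empty, the event $\tau>\mu$ contributes nothing to the right side. Otherwise write this intersection as $[a,a+s]$. The contribution is

$$\int_0^s\lambda(e^{\lambda u}-1)(1-F(a+u))\,du\le\lambda^2\int_0^sue^{\lambda u}(1-F(a+u))\,du .$$

Using (1) twice, for almost every $u\ge0$,

$$1-F(a+u)\le e^{-u/(2\kappa)}\big(1-F(a+u/2)\big)\le\kappa e^{-u/(2\kappa)}F'(a+u/2).$$

Since $\lambda\le1/(2\kappa)$, the contribution is at most

$$4\kappa\lambda^2\int_0^{s/2}uF'(a+u)\,du\le4\kappa\lambda^2\,\mathbb E\big[\operatorname{dist}(\tau,I^c)\mathbf 1\{\tau>\mu\}\big].$$

The event $\tau<\mu$ is symmetric. By (10), the total is at most $8\kappa\lambda^2J(t,t')=\lambda J(t,t')$. ∎

### 5.2 Proof of Claim 3.2

For each sample, $\min\mathcal L_\gamma$ decreases to $\inf\mathcal L$ as $\gamma\downarrow0$. So we can choose a deterministic $\gamma>0$ for which, with probability at least $1-\delta/3$,

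$$\min\mathcal L_\gamma\le\inf\mathcal L+1. \tag{11}$$

Condition on the $Z_i$, and let $\beta^\circ$ minimize $\mathcal L_\gamma$. Let $\xi_i$ be the rounding noise of $\tau_i$, and write

$$\Xi(\beta)=\sum_i\xi_i(\langle\beta,X_i\rangle),\qquad\mathcal J(\beta,\beta')=\sum_iJ(\langle\beta,X_i\rangle,\langle\beta',X_i\rangle).$$

The objective in (3) is $\mathcal L_\gamma+\Xi$. Comparing with the midpoint of $\beta$ and $\beta'$, and using convexity of $\Omega$, gives

$$\mathcal J(\beta,\beta')\le\tfrac12\big(\mathcal L(\beta)+\mathcal L(\beta')\big)-\inf\mathcal L. \tag{12}$$

The same inequality holds with $\mathcal L_\gamma$ in place of $\mathcal L$.

*Between cells.* Use the cells determined by $X_1,\dots,X_n$. In each cell $Q$ on which $\mathcal L_\gamma$ is somewhere finite, pick $\beta_Q$ with $\mathcal L_\gamma(\beta_Q)\le\inf_Q\mathcal L_\gamma+1$. These points do not depend on the thresholds. By Lemma 5.1, Markov's inequality and (2), with probability at least $1-\delta/3$, every such $Q$ satisfies

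$$\Xi(\beta^\circ)-\Xi(\beta_Q)\le\mathcal J(\beta^\circ,\beta_Q)+8\kappa\big(4D+\log(3/\delta)\big). \tag{13}$$

*Within a cell.* Let $O_i$ be the largest oscillation of $\xi_i$ on any of the $M$ intervals. We have $\xi_i'(t)=\mathbf 1\{U_i<F(t)\}-F(t)$ almost everywhere, and this vanishes where $F(t)\in\{0,1\}$.

Substitute $q=F(t)$ and use (1). The integrand for the variation of $\xi_i$ becomes at most $\kappa/q$ for $q>U_i$, and at most $\kappa/(1-q)$ for $q<U_i$. Each interval has length $1/M$ in the variable $q$, so

$$O_i\le\kappa\log\Big(1+\frac1{MU_i}\Big)+\kappa\log\Big(1+\frac1{M(1-U_i)}\Big).$$

By Cauchy–Schwarz,

$$\mathbb Ee^{O_i/(4\kappa)}\le\mathbb E\sqrt{1+1/(MU_i)}\le1+2/\sqrt M\le e^{2d/n}.$$

So with probability at least $1-\delta/3$,

$$\sum_iO_i\le4\kappa\big(2d+\log(3/\delta)\big). \tag{14}$$

*Wrapping up.* Assume (11), (13) and (14). Let $Q$ be the cell of $\bar\beta$, and let $G=\mathcal L_\gamma(\bar\beta)-\mathcal L_\gamma(\beta^\circ)$. By (12) and the choice of $\beta_Q$, we have $\mathcal J(\beta^\circ,\beta_Q)\le(G+1)/2$. Optimality of $\bar\beta$ gives

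$$G\le\Xi(\beta^\circ)-\Xi(\bar\beta)\le\Xi(\beta^\circ)-\Xi(\beta_Q)+\sum_iO_i\le\frac{G+1}2+C\big(D+\log(1/\delta)\big).$$

Together with (11), this yields $n\operatorname{err}(\bar\beta)\le G+1\le C(D+\log(1/\delta))$. Finally, Lemma 5.1 and (12) show that every $\beta$ satisfies

$$P_n(p_\beta-p_{\bar\beta})^2\le\frac8n\mathcal J(\beta,\bar\beta)\le4\operatorname{err}(\beta)+4\operatorname{err}(\bar\beta).\qquad∎$$

### 5.3 Proof of Claim 3.3

Let $f$ range over the differences $\phi_\beta-\phi_{\beta'}$. This class is closed under negation, and $|f|\le|p_\beta-p_{\beta'}|\le1$. It therefore suffices to bound

$$R=\sup_f\sum_i\big(Pf-f(Z_i)-f(Z_i)^2\big).$$

For an independent sample $Z_1',\dots,Z_n'$, Jensen's inequality gives

$$\mathbb Ee^{R/8}\le\mathbb E\sup_f\exp\Big(\frac18\sum_i\big(f(Z_i')-f(Z_i)-f(Z_i)^2\big)\Big).$$

Condition on the unordered pairs $\{Z_i,Z_i'\}$, and pick one representative from each cell determined by these $2n$ points. Replacing $\beta,\beta'$ by their representatives changes each value of $f$ on these points by at most $2/M$. It therefore changes the sum by at most $8n/M\le8d$. By (2), at most $e^{8D}$ functions remain.

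Fix one of them, and let $a,a'$ be its values on the $i$th pair. The $i$th summand is

$$-\frac{a^2+a'^2}2\pm(a'-a)\Big(1+\frac{a+a'}2\Big),$$

with signs that are uniform and independent across pairs. The square of the second term is at most $8(a^2+a'^2)$. Since $\cosh x\le e^{x^2/2}$, the exponential of one eighth of the summand has expectation at most $1$.

Hence $\mathbb Ee^{R/8}\le e^{8D+d}$, and Markov's inequality proves the claim. ∎

## 6 All Lipschitz Functions at Once

*Proof of Theorem 1.3.* Put $L=\log(n/\delta)$ and $\varepsilon_0=\sqrt{L/n}+d/n$. Every gap is at most $2$, so we may assume $\varepsilon_0<1/2$. Let $j_*=\lceil\log_2(1/\varepsilon_0)\rceil$.

For $0\le j\le j_*$, take a $2^{-j}$-net $\mathcal N_j\subseteq\mathcal G$ in the supremum norm, with $\mathcal N_0=\{0\}$. The standard entropy bound for Lipschitz functions on an interval lets us take $\log|\mathcal N_j|\le C2^j$. For $g\in\mathcal G$, let $g_j$ be a nearest point of $\mathcal N_j$.

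Fix $\gamma$ from Claim 3.2 with failure probability $\delta/3$. Each function $\frac12w(z)(g_j-g_{j-1})(p)$ is a test with $v\le3\cdot4^{-j}$, and there are at most $e^{C2^j}$ of them. Apply Claim 3.1 to all of them, allowing total failure probability $2^{-j}\delta/3$ at level $j$. Summing the increments gives

$$\sup_g|\Delta_{\bar\beta}(\phi^{g_{j_*}})|\le C\sum_{j=1}^{j_*}\left(2^{-j}\sqrt{\frac{L+2^j}n}+\frac{L+2^j+d}n\right)\le C\left(\sqrt{\frac Ln}+\frac Dn\right).$$

The last step uses $2^{j_*}\le2\sqrt{n/L}$ and $j_*\le\log_2(2/\varepsilon_0)$. The latter implies both $j_*L/n\le C\sqrt{L/n}$ and $j_*d\le CD$.

Next apply Claim 3.3 to each $\phi^g$ with $g\in\mathcal N_{j_*}$, with total failure probability $\delta/3$. Together with Claim 3.2, this replaces $\bar\beta$ by any $\beta$ at a cost of $4\operatorname{err}(\beta)+C(D+L+2^{j_*})/n$. Replacing $g_{j_*}$ by $g$ costs at most $2\varepsilon_0$. Both costs are within the stated bound. ∎

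## 7 Tightness

In this section $F=\sigma$, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. In each example the samples fall into blocks, and the objective separates across blocks. If a block has no finite minimizer, we use the limiting predictions along a minimizing sequence. An empty block gets coefficient $0$.

### 7.1 Proof of Theorem 1.4

Let $k=\lfloor\log_2K\rfloor\le d$. We give one instance with error $c\sqrt{k/n}$ and, when $d\ge\sqrt n$, another with error $cd/n$. This suffices, because $d/n\le\sqrt{k/n}$ when $d<\sqrt n$.

**The square-root term.** Let $X$ be uniform on $\mathbf e_1,\dots,\mathbf e_k$, and let $Y$ be an independent fair bit. Use the functions $w(x)=\sum_{j\le k}s_jx_j$ for $s\in\{\pm1\}^k$. In block $j$, the fit predicts the mean $\hat p_j$ of the block's $N_j$ labels. The multiaccuracy error is $\frac1k\sum_j|\hat p_j-\frac12|$.

For $n\ge2k$, we have $\Pr[1\le N_j\le2n/k]\ge\frac12-e^{-2}\ge\frac13$. Given $N_j\ge1$, the Paley–Zygmund inequality gives $|\hat p_j-\frac12|\ge1/(4\sqrt{N_j})$ with probability at least $3/16$.

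So the fraction of blocks with $|\hat p_j-\frac12|\ge\frac14\sqrt{k/(2n)}$ has mean at least $1/16$. With probability at least $1/32$, this fraction is at least $1/32$, which gives the bound.

**The linear term.** Choose $j$ uniformly from $[d]$. Let $(X,Y)=(\mathbf e_j,1)$ with probability $2/3$, and $(X,Y)=(2\mathbf e_j,0)$ otherwise. Use the single function $w(x)=\frac12\sum_jx_j$.

Let $\pi_j$ be the fraction of the $N_j$ samples in block $j$ that are of the second type. Put $a(t)=1-\sigma(t)$ and $b(t)=2\sigma(2t)$. The optimality condition is $\pi_j=a(\beta_j)/(a(\beta_j)+b(\beta_j))$. The population bias is therefore

$$T=\frac1{2d}\sum_j\Psi_j,\qquad\Psi_j=\tfrac23a(\beta_j)-\tfrac13b(\beta_j)=\big(\pi_j-\tfrac13\big)\big(a(\beta_j)+b(\beta_j)\big).$$

At $t=0$, the ratio $a/(a+b)$ has value $1/3$ and derivative $-1/3$. The sum $a+b$ has value $3/2$ and derivative $3/4$. Since $\Psi_j$ is bounded, Taylor's theorem gives, uniformly over $\pi_j\in[0,1]$,

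$$\Psi_j=\tfrac32\big(\pi_j-\tfrac13\big)-\tfrac94\big(\pi_j-\tfrac13\big)^2+O\big(|\pi_j-\tfrac13|^3\big).$$

Given $N_j\ge1$, the fraction $\pi_j$ has mean $1/3$ and variance $2/(9N_j)$. So for all $N_j\ge0$,

$$\mathbb E[\Psi_j\mid N_j]=-\frac1{2(N_j+1)}+O\big((N_j+1)^{-3/2}\big),\qquad\operatorname{Var}(\Psi_j\mid N_j)\le\frac C{N_j+1}.$$

The count $N_j$ is binomial with mean $\nu=n/d$. Hence $\mathbb E(N_j+1)^{-1}\ge1/(\nu+1)$, and

$$\mathbb E(N_j+1)^{-2}\le2\,\mathbb E\frac1{(N_j+1)(N_j+2)}\le\frac2{\nu^2}.$$

For $\nu$ above an absolute constant, these bounds give $|\mathbb ET|\ge1/(8\nu)$.

The blocks are independent given their counts, so $\mathbb ET^2\le C(\nu^{-2}+n^{-1})$. When $d\ge\sqrt n$, this is at most $C\nu^{-2}$. The Paley–Zygmund inequality now gives $|T|\ge d/(16n)$ with constant probability. ∎

### 7.2 The Scope of Theorem 1.2

**Claim 7.1.** *For $n\ge d$, each of the following statistics can have expected absolute train–test gap at least $c\sqrt{d/n}$.*

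*(a) The misclassification rate of logistic regression in dimension $d$.*

*(b) The mean predicted probability of one class, for three-class softmax regression on $d+1$ features with a convex constraint.*

*Proof.* Draw a uniform block $j\in[d]$ and an independent uniform sign $s$. Let $B_j$ be the sum of the training signs in block $j$, and let $\nu=n/d\ge1$. Then $\mathbb EB_j^2=\nu$ and $\mathbb EB_j^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives $\mathbb E|B_j|\ge\sqrt\nu/2$, so

$$\mathbb E\,\frac1n\sum_j|B_j|\ge\frac12\sqrt{\frac dn}. \tag{15}$$

For (a), let $X=\mathbf e_j$ and $Y=(1+s)/2$. The fit classifies each block by majority. Its training error is $\frac12-\frac1{2n}\sum_j|B_j|$ and its population error is $\frac12$. Now apply (15).

For (b), let the features be $(s\mathbf e_j,1)$ and let the label always be class $0$. Restrict the weights to the convex set on which the three logits are

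$$\big(s\theta_j-2R,\ \ s\theta_j/R,\ \ -s\theta_j/R\big),\qquad\theta\in[-R,R]^d .$$

Class $0$ then has predicted probability at most $e^{-R}$. The derivative in $\theta_j$ of the loss of a sample in block $j$ is within $e^{-R}+1/R$ of $-s$. So for $R\ge4n$, the minimizer has $\theta_j=R\operatorname{sign}(B_j)$ whenever $B_j\ne0$.

Up to an error of $e^{-R}$, the predicted probability of class $1$ is $\frac12+\frac s2\tanh(\theta_j/R)$. This expression has population mean $\frac12$ and training mean $\frac12+\frac{\tanh1}{2n}\sum_j|B_j|$. Take $R$ large and apply (15). ∎
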